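# On the Structure of Tractable Epistemic Credal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Credal networks extend Bayesian networks by letting each local distribution range over a set. Under epistemic irrelevance, inference takes polynomial time in trees but is NP-hard in polytrees with two parents per node, so treewidth does not govern its cost. In this paper we identify the parameter that does. We define the *epistemic width* $w$ of an acyclic directed graph, and give an exact inference algorithm whose running time is polynomial with exponent $O(w)$. We then prove a matching lower bound for every individual graph of bounded in-degree: under the Exponential Time Hypothesis, the best possible exponent is $\Theta(w)$. Under this hypothesis, inference on a class of graphs of bounded in-degree is therefore polynomial if and only if the class has bounded epistemic width.

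## 1 INTRODUCTION

A Bayesian network describes a joint distribution through an acyclic directed graph and one conditional probability table per node (Pearl, 1988). The effect of the graph on the cost of inference is well understood. Inference is polynomial when the moral graph has bounded treewidth (Lauritzen and Spiegelhalter, 1988), and under suitable complexity assumptions this condition is essentially necessary (Chandrasekaran et al., 2008; Kwisthout et al., 2010).

*Credal networks* replace each local distribution with a convex set of distributions (Cozman, 2000). Their graph has two standard readings. Under *strong independence*, the network stands for a set of Bayesian networks. Under *epistemic irrelevance* (Walley, 1991), it only requires the distribution of each variable given its non-descendants to lie in the local set selected by its parents. Inference under the second reading is a linear program with exponentially many variables.

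De Cooman et al. (2010) showed how to solve this program in polynomial time when the graph is a tree. Mauá et al. (2013, 2014) proved that trees are already NP-hard under strong independence, and that epistemic irrelevance is NP-hard on a particular family of polytrees. De Bock (2017) established general decomposition properties and used them to obtain recursive methods for several examples that are not trees. These results concern particular topologies. To our knowledge, no characterization of the graphs that allow efficient epistemic inference was known.

In this paper we give such a characterization, in terms of a polynomial-time computable parameter that we call the *epistemic width*. For a network of width $w$ and encoding size $L$, with at most $d$ states per variable, we compute posterior bounds exactly in time $(d^{w+1}L)^{O(1)}$ (Theorem 1). Conversely, assume the Exponential Time Hypothesis (ETH) and fix *any* graph of width $w$ and in-degree $\Delta$. Then even an algorithm designed for that graph alone needs time $L^{\Omega(w/\Delta^2)}$ (Theorem 3). For bounded in-degree, bounded width is thus necessary and sufficient for tractability (Corollary 1).

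The form of these statements follows the theorems of Grohe (2007) and Marx (2010) on constraint satisfaction and treewidth. Marx's lower bound loses a logarithmic factor in the exponent, and ours loses only a constant. Table 1 lists some consequences in boldface. In particular, giving a single feature of a naive Bayes model a second parent already destroys tractability.

Table 1: Inference Under Epistemic Irrelevance (NP-Hardness Is Under Turing Reductions)

| GRAPH | MORAL TREEWIDTH | EPISTEMIC WIDTH | INFERENCE |
|---|---|---|---|
| Tree | 1 | 1 | P |
| Tree-augmented naive Bayes | 2 | 2 | **P** |
| $k$ fully coupled hidden Markov models (HMMs), $k$ fixed | $\le 2k-1$ | $\le 3k-1$ | **P** |
| Naive Bayes with $m$ features, one having a second root parent | 2 | $m$ | **NP-hard** |
| Autoregressive HMM of length $m$ | 2 | $2m-2$ | **NP-hard** |
| Any class | | bounded | **P** |
| Any class of bounded in-degree | | unbounded | **not in P under ETH** |

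## 2 CREDAL NETWORKS

Let $G$ be an acyclic directed graph with node set $N$, and let $n:=|N|$. We write $u\prec v$ if there is a directed path of positive length from $u$ to $v$. Distinct nodes are *comparable* if one precedes the other in this order. The parents of $v$ are denoted by $\mathrm{pa}(v)$, and
$$\mathrm{an}(v):=\{u:u\prec v\},\quad \mathrm{An}(v):=\mathrm{an}(v)\cup\{v\},\quad \mathrm{De}(v):=\{u:v\prec u\}\cup\{v\},\quad \mathrm{nd}(v):=N\setminus \mathrm{De}(v).$$
A *leaf* is a node without children. A set $R$ is *terminal* if $\mathrm{De}(v)\subseteq R$ for all $v\in R$. A *source* of $R$ is a node of $R$ with no ancestor in $R$. Connectedness refers to the underlying undirected graph.

A *credal set* $K$ is the convex hull of a finite list of rational probability mass functions (pmfs), and $\operatorname{cone}K$ is the set of non-negative multiples of its elements. The *vacuous* credal set contains all pmfs. We write $\operatorname{co}$ for convex hulls, $\delta_x$ for the point mass at $x$, $I(\cdot)$ for indicators, and $\|\cdot\|$ for the $\ell_1$ norm. For functions $\rho$ and $\Phi$ on a finite set, $\rho[\Phi]:=\sum_y\rho(y)\Phi(y)$.

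A credal network $\mathcal N$ on $G$ has a finite variable $X_v$ for each node, and a local credal set $Q(X_v|x_{\mathrm{pa}(v)})$ for each configuration of its parents. Its *epistemic extension* $C(\mathcal N)$ consists of the joint pmfs $p$ such that
$$p(X_v,x_{\mathrm{nd}(v)})\in\operatorname{cone}Q(X_v|x_{\mathrm{pa}(v)})\qquad\text{for all } v \text{ and } x_{\mathrm{nd}(v)}. \tag{1}$$
Here the left-hand side is a vector indexed by the values of $X_v$. This description needs no positivity assumptions (Cozman, 2000; De Bock, 2017, Sec. 6). Summing over unwanted variables gives
$$p(X_v,x_S)\in\operatorname{cone}Q(X_v|x_{\mathrm{pa}(v)})\qquad\text{whenever }\mathrm{pa}(v)\subseteq S\subseteq \mathrm{nd}(v). \tag{2}$$
The extension contains every product $\prod_v\pi_v(x_v|x_{\mathrm{an}(v)})$ with $\pi_v(\cdot|x_{\mathrm{an}(v)})\in Q(X_v|x_{\mathrm{pa}(v)})$, since such a product is a Bayesian network on the transitive closure of $G$.

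**Example 1.** *Take two isolated Boolean variables, each with credal set $\operatorname{co}\{[1/3,2/3],[2/3,1/3]\}$. Condition (1) says that entries in the same row or column of the joint table differ by a factor of at most two. The product tables $(4,2,2,1)$ and $(1,2,2,4)$ satisfy it, and so does their pointwise minimum $(1,2,2,1)$. After normalization, the minimum gives probability $2/3$ to $X_1\ne X_2$, while no product of local pmfs gives more than $5/9$. Such minima drive our lower bound.*

Given a function $f$ of a query variable $X_q$, and evidence $\tilde x_O$ of positive lower probability, *inference* is the computation of $\mu:=\min_{p\in C(\mathcal N)}\mathbb E_p[f|\tilde x_O]$. Equivalently, $\mu$ is the unique solution of the generalized Bayes rule
$$\min_{p\in C(\mathcal N)}\mathbb E_p\big[(f(X_q)-\mu)\,I(X_O=\tilde x_O)\big]=0. \tag{3}$$
We denote the encoding size of an instance by $L$. Our lower bounds hold already for deciding whether $\mu\ge0$, with evidence on leaves only.

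## 3 COMPLEXITY RESULTS

We first define the width and give the algorithm. We then show that every graph of large width contains one of three structures, and that each of them makes inference hard.

### 3.1 EPISTEMIC WIDTH

Two distinct nodes are *concurrent*, written $u\sim v$, if they are incomparable and $\mathrm{De}(u)\cap \mathrm{De}(v)\neq\emptyset$. A *block* is a connected component of the graph $(N,\sim)$. For a block $B$, let
$$M_B:=\bigcup_{b\in B}\mathrm{De}(b),\qquad W_B:=\{u\in M_B: b\not\prec u\text{ for some }b\in B\}.$$
The set $M_B$ is connected and terminal. The *boundary* $\partial B$ is the set of nodes outside $M_B$ that have a child in $M_B$. The *epistemic width* of $G$ is
$$\mathrm{ew}(G):=\max_B\big(|W_B|+|\partial B|\big)-1 .$$
It is clearly computable in polynomial time.

**Example 2.** *In a tree no two nodes are concurrent. Each $W_B$ is a single node and each boundary has at most one node, so the width is one. Now take a naive Bayes graph with $m$ features, and give one feature a new root as a second parent. The two roots form a block $B$, and $W_B$ also contains the other $m-1$ features. The width becomes $m$.*

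**Lemma 1.**
1. *If $u\prec v$, $v\sim v'$ and $u\not\sim v'$, then $u\prec v'$.*
2. *A node outside $M_B$ precedes either all nodes of $M_B$ or none.*
3. *For distinct blocks $B$ and $B'$, either $M_B\cap M_{B'}=\emptyset$, or $M_{B'}\subseteq M_B\setminus B$, or $M_B\subseteq M_{B'}\setminus B'$.*

*Proof.* In part 1, the sets $\mathrm{De}(u)$ and $\mathrm{De}(v')$ meet, so $u$ and $v'$ are comparable. We cannot have $v'\prec u$, as this gives $v'\prec v$. It follows that a node outside a block that precedes one of its members precedes all of them.

For part 2, let $u\notin M_B$ precede a node of $\mathrm{De}(b)$, with $b\in B$. Since $u\not\sim b$ and $u\notin \mathrm{De}(b)$, we have $u\prec b$. So $u$ precedes all of $B$.

For part 3, suppose the two sets meet. Then some $b\in B$ and $b'\in B'$ are comparable, say $b\prec b'$. So $b$ precedes all of $B'$, and $M_{B'}\subseteq M_B$. If $M_{B'}$ met $B$, a node of $B'$ would precede all of $B$, including $b$, which is impossible. □

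The blocks therefore form a rooted forest under inclusion of the sets $M_B$. The sets $M_{B'}$ of the children $B'$ of $B$ partition $M_B\setminus B$, and $\partial B'\subseteq B\cup\partial B$. Call a child $B'$ *full* if every node of $B$ precedes $M_{B'}$, and *partial* otherwise. Then $W_B$ is the union of $B$ and the sets $M_{B'}$ of the partial children.

The sets $B\cup\partial B$ form a tree decomposition of the moral graph, so $\mathrm{ew}(G)$ is at least the moral treewidth. When all blocks are singletons, the forest is a pseudo tree and the boundaries are its contexts, in the sense of Dechter and Mateescu (2007).

### 3.2 NETWORKS OF SMALL WIDTH

The next lemma is a form of the marginalization, factorization and iteration properties described by De Bock (2017, Sec. 7). We include a short proof of the version we need.

**Lemma 2.** *Let $M$ be a terminal set such that each node outside $M$ precedes either all of $M$ or none of it, and let $H$ be the set of nodes of the first kind. Let $C'$ be the epistemic extension of the subnetwork on $N\setminus M$. Let $C_M(x_H)$ be that of the subnetwork on $M$, with its outside parents fixed according to $x_H$.*
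1. *If $p\in C(\mathcal N)$, then $p(X_{N\setminus M})\in C'$, and $p(X_M|x_{N\setminus M})\in C_M(x_H)$ whenever it is defined.*
2. *If $p'\in C'$ and $p''(\cdot|x_H)\in C_M(x_H)$ for all $x_H$, then $p'p''\in C(\mathcal N)$.*

*Proof.* For $v\in M$ we have $N\setminus M\subseteq \mathrm{nd}(v)$. So (1) at $v$ is exactly the corresponding constraint on the conditionals $p(X_M|x_{N\setminus M})$, in both parts. For $v\notin M$, part 1 follows from (2).

It remains to check part 2 at $v\notin M$. If $v\in H$, then $\mathrm{nd}(v)$ avoids $M$, and (1) is a constraint on $p'$ alone. Otherwise $H\cup M\subseteq \mathrm{nd}(v)$, and the vector in (1) is the corresponding vector of $p'$ multiplied by the scalar $p''(x_M|x_H)$. □

As in the tree algorithm of de Cooman et al. (2010), we pass intervals upwards and let a sign decide which endpoints are used.

**Theorem 1.** *In a credal network of epistemic width $w$ with at most $d$ states per variable, $\mu$ can be computed exactly in time $(d^{w+1}L)^{O(1)}$.*

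*Proof.* For a trial value of $\mu$, the function in (3) is a product $\prod_v\psi_v(x_v)$ in which only $\psi_q$ can be negative. For each block $B$ and each $x_{\partial B}$, let $J_B(x_{\partial B})$ be the interval of expectations of $\prod_{v\in M_B}\psi_v$ over the extension of the subnetwork on $M_B$. Add an empty top block with $M_\emptyset:=N$, whose children are the roots of the forest and count as full. We want $\min J_\emptyset$.

Fix $B$ and $x_{\partial B}$. Let $B_1,\dots,B_j$ list the children of $B$ that are full or satisfy $q\in M_{B_i}$. If there is a child of the latter kind, list it first. Put $W:=M_B\setminus\bigcup_iM_{B_i}\subseteq W_B$, and let $C_W$ be the extension of the subnetwork on $W$. We claim that
$$\min J_B(x_{\partial B})=\min_{p\in C_W}\ \sum_{x_W}p(x_W)\,\min\Big(\prod_{v\in W}\psi_v(x_v)\prod_{i=1}^jJ_{B_i}(x_{\partial B_i})\Big), \tag{4}$$
where the inner product is taken in interval arithmetic.

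Remove $M_{B_1},\dots,M_{B_j}$ in this order. By part 1 of Lemma 2, the conditional expectation of the factors in $M_{B_i}$, given all remaining variables, lies in $J_{B_i}$. Replacing it by the endpoint that minimizes the whole product cannot increase the objective.

If $q\in M_{B_i}$, this endpoint is the lower one, because all other factors are non-negative. Otherwise $B_i$ is full, and the endpoint is determined by the sign of the only factor that can be negative. That factor, if present, is either $\psi_q$ with $q\in B$ or $\min J_{B_1}$. In both cases it is a function of $x_B$. So the endpoint always depends only on ancestors of $M_{B_i}$, and part 2 of Lemma 2 shows that it can be attained together with any feasible pmf on the remaining variables. This proves (4). The same argument works for maxima.

By (1), the right-hand side of (4) is a linear program with $d^{|W|}$ probabilities and polynomially many more variables for the conic combinations. We solve two such programs for each block and each $x_{\partial B}$, choosing optimal vertices.

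The feasible regions do not depend on the messages or on $\mu$. So the product $D$ of the denominators of all entries of all chosen vertices has $(d^{w+1}L)^{O(1)}$ bits. Each probability of the optimal joint pmfs constructed above is a product of entries of distinct chosen vertices, hence a multiple of $1/D$. This bounds the size of all messages. It also shows that the solution of (3), being a posterior expectation under such a pmf, is a rational number with $(d^{w+1}L)^{O(1)}$ bits. Bisection followed by continued fraction rounding recovers it exactly. □

### 3.3 NETWORKS OF LARGE WIDTH

For a node $v$, let $R_v$ be the connected component containing $v$ after $\mathrm{an}(v)$ is deleted. It is terminal, and $v$ is one of its sources. The *fan* of $v$ is $R_v\setminus \mathrm{De}(v)$. All its nodes are incomparable with $v$.

A *ladder* in a block $B$ is a sequence $b_1\sim b_2\sim\dots\sim b_m$, with $m\ge2$, such that $b_1$ is a source of $M_B$ and $b_i\prec b_j$ whenever $j\ge i+2$. Its *span* is $M_B\setminus(\mathrm{De}(b_{m-1})\cup \mathrm{De}(b_m))$.

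**Lemma 3.** *Let $G$ have in-degree at most $\Delta$ and $\mathrm{ew}(G)\ge9(\Delta+1)k$, with $k\ge1$. In polynomial time one can find a boundary with at least $k$ nodes, a fan with at least $2k$ nodes, or a ladder whose span has at least $3k$ nodes.*

*Proof.* Take a block $B$ that attains the width, and assume $|\partial B|<k$. Then $|W_B|\ge8(\Delta+1)k$.

Call a node of $B$ *last* if it precedes no node of $B$. Select $\Delta+1$ last nodes, or all of them if there are fewer. We claim that for every partial child $B'$, some selected node does not precede $M_{B'}$. This is clear if all last nodes were selected. Otherwise let $r$ be a source of $M_{B'}$. A directed path from a last node to $r$ leaves $B$ at its first step, so it enters $M_{B'}$ at that step, and it must enter at $r$. Hence every last node that precedes $M_{B'}$ is a parent of $r$, and there are at most $\Delta$ of these.

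So $W_B$ is covered by the sets $\{v\}\cup(M_B\setminus \mathrm{De}(v))$ with $v$ selected. For some $v\in B$, the set $S:=M_B\setminus \mathrm{De}(v)$ therefore has at least $7k$ nodes. It suffices to cover $S$ by at most one span and two fans.

Let $b_1\sim\dots\sim b_m=v$ be a shortest concurrency path from a source of $M_B$. If $m=1$, then $S$ lies in the fan of $v$. Otherwise let $j$ be the largest index such that $b_1,\dots,b_j$ is a ladder. Note that $\mathrm{De}(u')\setminus \mathrm{De}(u)$ lies in the fan of $u$ whenever $u\sim u'$. So if $j=m$, the span of the ladder and the fan of $v$ cover $S$.

Suppose $j<m$. The node $b_{j+1}$ is concurrent with none of $b_1,\dots,b_{j-1}$. If $b_{j+1}\prec b_{j-1}$, repeated use of part 1 of Lemma 1 gives $b_{j+1}\prec b_1$, although $b_1$ is a source. If $b_{j-1}\prec b_{j+1}$, the same lemma gives $b_i\prec b_{j+1}$ for all $i\le j-2$, so the ladder could be extended. Hence $\mathrm{De}(b_{j-1})$ and $\mathrm{De}(b_{j+1})$ are disjoint.

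The set $\mathrm{De}(b_{j-1})\cup \mathrm{De}(b_j)\cup \mathrm{De}(b_{j+1})$ is connected and avoids $\mathrm{an}(b_{j+1})$. So $\mathrm{De}(b_{j-1})$ lies in the fan of $b_{j+1}$. This fan, the fan of $b_{j-1}$ and the span of $b_1,\dots,b_j$ together cover $M_B$. □

We reduce from the following *overlap problem*. An instance consists of a rational $t\in[0,1]$ and two strictly positive product pmfs $P_h=\prod_{i=1}^kP_{h,i}$, for $h=0,1$, on $\mathcal Y=\mathcal Y_1\times\dots\times\mathcal Y_k$. We require that some permutation of $\mathcal Y$ interchanges $P_0$ and $P_1$. With
$$\omega:=\|\min(P_0,P_1)\|,$$
the task is to output a true statement among $t\le\omega$ and $t\ge\omega$.

The function $(a,b)\mapsto\|\min(aP_0,bP_1)\|$ on $a,b\geq 0$ is concave, homogeneous and symmetric, so it is at most $\omega(a+b)/2$. Hence all non-negative functions $\rho_0,\rho_1$ on $\mathcal Y$ satisfy
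$$\|\min(\rho_0,\rho_1)\|\le\frac\omega2\big(\|\rho_0\|+\|\rho_1\|\big)+\sum_h\mathrm{err}_h(\rho_h),\qquad\text{where }\ \mathrm{err}_h(\rho):=\big\|\rho-\|\rho\|P_h\big\|. \tag{5}$$

The number $1-\omega$ is a total variation distance between product distributions. Bhattacharyya et al. (2023) proved that computing such distances is #P-hard. We need a symmetric version with control over $k$. As in their proof, we extract a count from the difference of two distances. Recall that the *partition problem* asks whether positive integers $z_1,\dots,z_\ell$ satisfy $\sum_iz_iy_i=0$ for some $y\in\{\pm1\}^\ell$.

**Lemma 4.** *For every $k$, a partition instance with $\ell$ numbers can be decided by solving polynomially many overlap instances with $k$ coordinates, $|\mathcal Y_i|\le2^{\lceil(\ell+1)/k\rceil}$, and numbers of polynomial size.*

*Proof.* Let $z:=\sum_iz_i$, $S(y):=\sum_iz_iy_i$ and $\varepsilon:=2^{-\ell-1}z^{-2}$. Define $P_h(y):=\prod_i(1+(-1)^h\varepsilon z_iy_i)/2$, and merge the coordinates into $k$ groups of nearly equal size. The map $y\mapsto-y$ interchanges $P_0$ and $P_1$.

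Expanding the products gives $P_0(y)-P_1(y)=2^{1-\ell}(\varepsilon S(y)+\zeta(y))$ with $|\zeta(y)|\le(\varepsilon z)^3$. So, for uniform $y$,
$$\big|(1-\omega)/\varepsilon-\mathbb E|S|\big|\le\varepsilon^2z^3\le2^{-2\ell-2}.$$
Since $\mathbb E|S|$ is a multiple of $2^{-\ell}$, bisection on $t$ determines it. Repeat this with the extra number $z_{\ell+1}=1$. Because $S$ is an integer, $\mathbb E|S+y_{\ell+1}|-\mathbb E|S|=\Pr(S=0)$. □

The objective in (3) is a single product, whereas our reductions need a sum of two terms. The next construction provides this. A *scheme* consists of a connected terminal set $R$, a source $r$ of $R$, a node $q\in \mathrm{De}(r)$, and the data below. The leaves in $R$ other than $q$ are called *outer*, and the remaining nodes of $R$ are called *inner*.

- Each $v\in R$ has a variable $Y_v$. Each of its values carries a subset of a common set of at most 15 *labels*. We write $T_v$ for the union of the labels carried by the values at $\mathrm{An}(v)\cap R$.
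- Each $v\in R$ has a credal set $K_v$ for $Y_v$. It may depend on the union of the labels carried at $\mathrm{an}(v)\cap R$.
- Each $v\in R$ has a weight $\varphi_v(Y_v)$. It takes values in $(0,1]$ if $v$ is inner, and it is the indicator of one value $e_v$ if $v$ is outer. We put $\Phi:=\prod_v\varphi_v$.
- The *cost* is $\Theta=\alpha(T_q)+\gamma(T_q)\Phi$, where $\alpha$ and $\gamma$ are rational-valued and the number $\alpha(T_q)$ depends only on $Y_r$.

Nodes that we leave unspecified have a single value, no labels and weight one. A pmf $p(Y)$ is *admissible* if $p(Y_v,y_{\mathrm{nd}(v)\cap R})\in\operatorname{cone}K_v$ for all $v$ and $y$. For this it suffices that every *fibre* $p(Y_v,y_{R\setminus\{v\}})$ lies in $\operatorname{cone}K_v$. The *value* of the scheme is the minimum of $\mathbb E_p[\Theta]$ over admissible $p$.

**Lemma 5.** *A scheme whose variables have at most $d$ values can be turned into an inference instance on $G$, with $O(d)$ states per variable, in which $\mu\ge0$ if and only if the value of the scheme is non-negative.*

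*Proof.* Nodes outside $R$ get a single state and can be ignored. Below, "parents" means parents in $R$.

An inner node has state $X_v=(Y_v,T_v,Z_v,F_v)$, with a bit $Z_v$ and a flag $F_v\in\{0,1\}$. Its local credal set consists of the laws generated as follows. Draw $Y_v$ from an element of $K_v$, compute $T_v$, and draw $Z_v$ as an independent fair bit. Set $F_v=0$ unless all parents have flag 1 and bit $Z_v$. If they do, set $F_v=1$ with probability 1 when $Z_v=0$, and with probability $\varphi_v(Y_v)$ when $Z_v=1$.

An outer node has the values of $Y_v$ and an extra value *fail*. Its local set is $K_v$ if all parents have flag 1 and bit 1. It is $\{\delta_{e_v}\}$ if all parents have flag 1 and bit 0, and it is $\{\delta_{\mathit{fail}}\}$ otherwise.

The evidence is $X_v=e_v$ at all outer nodes, and the query is
$$f:=F_q\cdot\big(I(Z_q=0)\,\alpha(T_q)+I(Z_q=1)\,\gamma(T_q)\big).$$
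Let $\iota$ be the number of inner nodes. We show that the minimum of $\mathbb E_p[f\,I(X_O=\tilde x_O)]$ is $2^{-\iota}$ times the value of the scheme.

Let $p\in C(\mathcal N)$. Almost surely, if $F_q=1$ and the evidence holds, then all flags are 1, and all bits are equal because $R$ is connected. So there are two contributions to the expectation.

First apply (2) along a topological order of $R$ that starts with $r$. The event that all bits are 0 has probability $2^{-\iota}$ and is independent of $Y_r$. On this event the evidence holds and $F_q=1$. So the evidence has positive lower probability, and this event contributes $2^{-\iota}\mathbb E_p[\alpha]$.

Next, let $\xi(y)$ be the configuration with $Y=y$, with all bits and flags equal to 1, and with the $T_v$ computed from $y$. For each $S\subseteq R$ that is closed under taking parents, put
$$p'_S(y_S):=p(\xi(y)_S)\Big/\prod_{v\in S\text{ inner}}\frac{\varphi_v(y_v)}2 .$$
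If $v\notin S$ and $S\cup\{v\}$ is also closed, then (2) gives $p'_{S\cup\{v\}}(y_S,\cdot)=p'_S(y_S)\pi$ for some $\pi\in K_v$. So the $p'_S$ are the marginals of one pmf $p'$. Taking $S=\mathrm{nd}(v)\cap R$ shows that $p'$ is admissible, and taking $S=\{r\}$ shows that $p'(Y_r)=p(Y_r)$. The event that all bits are 1 contributes $2^{-\iota}\mathbb E_{p'}[\gamma\Phi]$. The total is therefore $2^{-\iota}\mathbb E_{p'}[\Theta]$.

Conversely, let $p'$ be admissible. Draw $Y$ from $p'$, and generate $X$ from it by the rules above, with independent randomness for the bits and flags. Then $X_{\mathrm{nd}(v)}$ is a function of $Y_{\mathrm{nd}(v)\cap R}$ and of the randomness at those nodes. Given these, the law of $Y_v$ lies in $K_v$, so the law of $X_v$ lies in its local credal set. By convexity, (1) holds. The resulting expectation is again $2^{-\iota}\mathbb E_{p'}[\Theta]$. □

### 3.4 BOUNDARIES, FANS AND LADDERS

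Throughout this subsection we fix an overlap instance with $k$ coordinates, each having at most $d$ values.

**Lemma 6.** *If $|\partial B|\ge k$, there is an inference instance on $G$, with $O(d)$ states per variable, in which $\mu\ge0$ if and only if $\omega\ge t$.*

*Proof.* Take the network and evidence of Lemma 5 with $R=M_B$, with $q=r$ a source of $M_B$, and with $Y_r\in\{0,1\}$ vacuous and of weight one. Choose distinct $u_1,\dots,u_k\in\partial B$, and let $u_i$ take a uniformly distributed value $y_i\in\mathcal Y_i$.

Assign each $u_i$ to one of its children $c\in M_B$. Multiply the probability of $F_c=1$ by $P_{z,i}(y_i)$, where $z$ is the bit of $c$. If $c$ is outer, multiply the probability of $e_c$ instead, with $z$ the common bit of its parents in $M_B$. The mass removed goes to $F_c=0$ or to *fail*. Use the query $f:=F_r\cdot(I(Z_r=Y_r)-t/2)$.

Only $r$ is imprecise. Applying (2) along a topological order that lists $N\setminus M_B$ first and $r$ next shows that every $p\in C(\mathcal N)$ is determined by $p(Y_r|y)$. Every choice of this conditional is feasible, because all $u_i$ precede $r$. The evidence has positive probability, and $\mathbb E_p[f\,I(X_O=\tilde x_O)]$ is a fixed positive multiple of
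$$\sum_y\sum_hp(Y_r=h|y)\,P_h(y)-t .$$
The minimum of this expression is $\omega-t$. □

For fans and ladders we need to force a distribution to be close to $P_0$ or $P_1$. Let $e_i$ minimize the ratio $P_{0,i}/P_{1,i}$ on $\mathcal Y_i$, and let $e:=(e_1,\dots,e_k)$. Let $K_i^\circ$ be the convex hull of the normalizations of $\min(P_{0,i},\theta P_{1,i})$, where $\theta$ ranges over the values of this ratio.

As a function of $\theta\geq 0$, that minimum is piecewise linear with breakpoints at those values. So $\operatorname{cone}K_i^\circ$ contains $P_{0,i}$, $P_{1,i}$ and every $\min(aP_{0,i},bP_{1,i})$ with $a,b\ge0$. In particular, it contains all fibres in direction $i$ of $P_0$, $P_1$ and $\min(P_0,P_1)$.

Before normalization, each generator equals $P_{0,i}(e_i)$ at $e_i$ and lies between $\frac{P_{0,i}(e_i)}{P_{1,i}(e_i)}P_{1,i}$ and $P_{0,i}$. So every $\pi\in\operatorname{cone}K_i^\circ$ satisfies
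$$\frac{\pi(e_i)}{P_{1,i}(e_i)}P_{1,i}\le\pi\le\frac{\pi(e_i)}{P_{0,i}(e_i)}P_{0,i}. \tag{6}$$

Let $U=\{u_1,\dots,u_k\}$ be listed in topological order and consist either only of leaves or only of non-leaves. We *equip* $U$ by giving $u_i$ the values $\mathcal Y_i$ and the credal set $K_i^\circ$. Its weight is $I(y_i=e_i)$ for leaves and $(1+I(y_i=e_i))/2$ for non-leaves. Let $\Phi$ be the product of these weights, and let $\kappa:=2^{k+1}/P_0(e)$.

**Lemma 7.** *Let $U$ be equipped. Let $\rho\ge0$ be a function on $\mathcal Y$ with $\rho(Y_{u_i},y_{U\cap \mathrm{nd}(u_i)})\in\operatorname{cone}K_i^\circ$ for all $i$ and $y$. Then, for $h=0,1$,*
$$\mathrm{err}_h(\rho)\le\kappa(-1)^h\big(\rho[\Phi]-\|\rho\|P_h[\Phi]\big).$$

*Proof.* For leaves, all fibres of $\rho$ satisfy (6). Put $\rho':=\rho(e)P_h/P_h(e)$. Changing one coordinate at a time shows that $\rho\le\rho'$ if $h=0$, and $\rho\ge\rho'$ if $h=1$. Thus both $\rho$ and $\|\rho\|P_h$ are at distance $(-1)^h(\|\rho'\|-\|\rho\|)$ from $\rho'$, and
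$$\mathrm{err}_h(\rho)\le\frac{2(-1)^h}{P_h(e)}\big(\rho(e)-\|\rho\|P_h(e)\big). \tag{7}$$
This suffices, since $P_1(e)\ge P_0(e)$.

For non-leaves, we may assume $\|\rho\|=1$. The conditionals $\pi_i:=\rho(Y_{u_i}|y_1,\dots,y_{i-1})$ lie in $K_i^\circ$. The one-coordinate case of (7) gives
$$(-1)^h\big(\pi_i(e_i)-P_{h,i}(e_i)\big)\ge\tfrac12P_0(e)\,\|\pi_i-P_{h,i}\|.$$
Let $\rho^{(i)}$ draw the first $i$ coordinates from $\rho$ and the others independently from $P_h$. All weights are at least $1/2$, so
$$(-1)^h\big(\rho^{(i)}[\Phi]-\rho^{(i-1)}[\Phi]\big)\ge2^{-k}\,\mathbb E_\rho\big|\pi_i(e_i)-P_{h,i}(e_i)\big|\ge\|\rho^{(i)}-\rho^{(i-1)}\|/\kappa .$$
Summing over $i$ completes the proof. □

**Lemma 8.** *If the fan of $v$ has at least $2k$ nodes, there is a scheme, with $O(d)$ values per variable, whose value is non-negative if and only if $t\ge\omega$.*

*Proof.* Take $R=R_v$ and $r=q=v$. Equip a set $U$ of $k$ leaves or $k$ non-leaves of the fan. Let $Y_v\in\{0,1,s\}$, with one label per value, and let $K_v:=\{\pi:\pi(s)\le\pi(0),\ \pi(s)\le\pi(1)\}$. The cost is
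$$\Theta:=\sum_{h=0,1}I(Y_v=h)\Big(\frac t2+\kappa(-1)^h\big(\Phi-P_h[\Phi]\big)\Big)-I(Y_v=s).$$

For admissible $p$, put $\rho_j(y):=p(Y_v=j,Y_U=y)$. Every node of $U$ is incomparable with $v$. So $\rho_s\le\min(\rho_0,\rho_1)$, and Lemma 7 applies to $\rho_0$ and $\rho_1$. By (5),
$$\mathbb E_p[\Theta]\ge\frac t2\big(\|\rho_0\|+\|\rho_1\|\big)+\sum_h\mathrm{err}_h(\rho_h)-\|\rho_s\|\ge\frac{t-\omega}2\big(\|\rho_0\|+\|\rho_1\|\big).$$
This is non-negative if $t\ge\omega$. On the other hand, $(\rho_0,\rho_1,\rho_s):=(P_0,P_1,\min(P_0,P_1))/(2+\omega)$ has all its fibres in the required cones, and its expected cost is $(t-\omega)/(2+\omega)$. □

A ladder needs more work. The first term of the cost can only refer to $b_1$, while the minimum has to be taken at $b_m$. We link the two ends by a hidden value that each node reveals with probability one half.

**Lemma 9.** *If a ladder has a span of at least $3k$ nodes, there is a scheme, with $O(d)$ values per variable, whose value is non-negative if and only if $t\ge\omega$.*

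*Proof.* Let the ladder be $b_1,\dots,b_m$ in block $B$, and write $b:=b_{m-1}$ and $v:=b_m$. Take $R=M_B$, $r=b_1$ and any $q\in \mathrm{De}(b)\cap \mathrm{De}(v)$. Put $A:=\mathrm{an}(v)\cap R$ and $V:=A\cup\{b,v\}$. The set $V$ contains the ladder, and all its nodes precede $q$.

The span contains a set $U=\{u_1,\dots,u_k\}$ that either lies in $A$, or avoids $A$ and consists only of leaves or only of non-leaves. If $U$ avoids $A$, we equip it. All other weights are one, so $\Phi=1$ when $U\subseteq A$.

*Construction.* Each $a\in A$ has three *markers* $0,1,s$ and a disjoint set of *silent* values. If $a=u_i$, the silent values are $\mathcal Y_i$, and we put $g_{h,a}:=(\delta_h+P_{h,i})/2$. Otherwise there is one silent value $*$, and $g_{h,a}:=(\delta_h+\delta_*)/2$. Let
$$K_a:=\operatorname{co}\big(\{g_{0,a},g_{1,a}\}\cup\{(\delta_s+\delta_y)/2:y\text{ silent}\}\big).$$

The values of $Y_b$ and $Y_v$ index the rows and columns of Table 2. The set $K_b$ has one generator per column, namely the uniform pmf on the rows allowed in that column. When all nodes of $A$ are silent, $K_v$ likewise has one generator per row. Otherwise $K_v$ is vacuous. Put $g_{h,b}:=(\delta_h+\delta_*)/2$ and $g_{h,v}:=\delta_h$.

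Table 2: Allowed Pairs Used To Prove Lemma 9

| | $Y_v=0$ | $Y_v=1$ | $Y_v=2$ | $Y_v=3$ | $Y_v=4$ |
|---|---|---|---|---|---|
| $Y_b=*$ | • | • | • | • | |
| $Y_b=0$ | • | | | | |
| $Y_b=1$ | | • | | | |
| $Y_b=2$ | | | • | | • |
| $Y_b=3$ | | | | • | • |

A configuration is *bad* if $(Y_b,Y_v)$ is not allowed, or if some node of $V$ takes a value $h\in\{0,1\}$ while some $c\in V$ takes a value outside the support of $g_{h,c}$. For a pmf $p$ and $h=0,1$, define
$$\beta:=p(\text{bad}),\qquad\lambda_h:=2p(Y_{b_1}=h),\qquad\rho_h(y):=2^{|A|}p(A\text{ silent},\,Y_U=y,\,Y_v=h).$$
Define $\rho_s$ in the same way with the event $Y_v\in\{2,3,4\}$. For a number $\Lambda$ fixed below, take the cost whose expectation is
$$\mathbb E_p[\Theta]=\Big(1+\frac{3t}2\Big)(\lambda_0+\lambda_1)-1+3\kappa\sum_h(-1)^h\big(\rho_h[\Phi]-\lambda_hP_h[\Phi]\big)+\Lambda\,\mathbb E_p[I(\text{bad})\Phi]. \tag{8}$$
This has the form $\alpha+\gamma\Phi$, where $\alpha$ collects the constant and the terms with $\lambda_h$. Fifteen labels suffice: three for the markers shown in $A$, two for $Y_{b_1}\in\{0,1\}$, and five each for $Y_b$ and $Y_v$.

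*The case $t<\omega$.* Let $p_h$ be the product of the $g_{h,c}$ for $c\in V$ and the $P_{h,i}$ for $u_i\notin A$. Define a measure $p_s$ of mass $3\omega$ as follows. Give $Y_U=y$ the mass $3\min(P_0(y),P_1(y))$, with all of $A$ silent. Replace each value in $A$ by $s$ independently with probability $1/2$. Independently, choose $(Y_b,Y_v)$ uniformly among the six allowed cells in columns $2,3,4$.

Let $p:=(p_0+p_1+p_s)/(2+3\omega)$. The value of $Y_v$ identifies the summand. So every fibre at a node other than $v$ comes from one summand, and it lies in the required cone by construction. At $v$ we need only consider silent $A$. Row $*$ is then proportional to $(P_0(y),P_1(y),u,u,0)$ with $u=\min(P_0(y),P_1(y))$, which lies in $\operatorname{cone}K_v$. Every other row is a multiple of its generator.

So $p$ is admissible. It has $\beta=0$, $\lambda_h=1/(2+3\omega)$ and $\rho_h=\lambda_hP_h$. Its expected cost is $3(t-\omega)/(2+3\omega)<0$.

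*The case $t\ge\omega$.* Let $p$ be admissible, and fix $h\in\{0,1\}$. For $c\in V$ and $\pi\in K_c$ we have
$$\|\pi-g_{h,c}\|\le4\,\pi(Y_c\notin\operatorname{supp}g_{h,c}). \tag{9}$$
For $c\neq v$, this holds because every generator other than $g_{h,c}$ has at least half its mass outside that support. For $c=v$ it holds for all pmfs.

For a ladder node $c$, put $V_c:=\mathrm{an}(c)\cap V$ and
$$\sigma_c(y_{V_c}):=\frac{p(y_{V_c},Y_c=h)}{g_{h,c}(h)},\qquad\epsilon_c:=\Big\|\sigma_c-\lambda_h\prod_{a\in V_c}g_{h,a}\Big\|.$$
Then $\epsilon_{b_1}=0$. Let $c,c'$ be consecutive ladder nodes, in either order, and let $S:=V_c\cup V_{c'}$.

Start from $p(y_{V_c},Y_c=h)$, and add the variables of $(S\setminus V_c)\cup\{c'\}$ in topological order. None of these nodes precedes $c$, so all variables already present are non-descendants of the one being added. By (9), replacing the conditional law of an added variable $Y_a$ by $g_{h,a}$ causes an error of at most $4\beta$ in norm. Now set $Y_{c'}=h$ and divide by $g_{h,c}(h)g_{h,c'}(h)\ge1/4$. This gives
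$$\Big\|\frac{p(Y_S,Y_c=h,Y_{c'}=h)}{g_{h,c}(h)\,g_{h,c'}(h)}-\sigma_c\prod_{a\in S\setminus V_c}g_{h,a}\Big\|\le16n\beta .$$
The first term is symmetric in $c$ and $c'$, and multiplying by a pmf on new variables preserves the norm. Hence $\epsilon_{c'}\le\epsilon_c+32n\beta$, and so $\epsilon_v\le32n^2\beta$.

Put $\eta:=2^{n+5}n^2\beta$. Since $V_v=A$, restricting to silent values gives
$$\big|\|\rho_h\|-\lambda_h\big|\le\eta. \tag{10}$$
If $U\subseteq A$, it also gives $\mathrm{err}_h(\rho_h)\le2\eta$. If $U$ avoids $A$, then $A\cup\{v\}\subseteq \mathrm{nd}(u_i)$ for all $i$, so Lemma 7 applies to $\rho_h$. In both cases,
$$\mathrm{err}_h(\rho_h)\le\kappa(-1)^h\big(\rho_h[\Phi]-\|\rho_h\|P_h[\Phi]\big)+2\eta. \tag{11}$$

Next fix $y$, and consider the table $p(A\text{ silent},Y_U=y,Y_b,Y_v)$. The nodes $b$ and $v$ are incomparable, and $A\cup U$ lies in the span. So the columns of this table lie in $\operatorname{cone}K_b$ and its rows lie in $\operatorname{cone}K_v$.

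Suppose first that such a table is supported on allowed cells. Then each column, and each of rows 2 and 3, is a multiple of its own generator. Row $*$ is a non-negative combination of $\delta_0$, $\delta_1$ and $\delta_0+\delta_1+\delta_2+\delta_3$. So the six allowed cells in columns $2,3,4$ are equal, and none exceeds either allowed cell of column $h$. The mass of columns $2,3,4$ is therefore at most three times that of column $h$.

For general tables, the same inequality holds after adding $c_1$ times the mass of the forbidden cells, for an absolute constant $c_1$. Indeed, these tables form a fixed polyhedral cone, and it suffices to choose $c_1$ large enough for its finitely many extreme rays. Summing over $y$ gives
$$\|\rho_s\|\le3\|\min(\rho_0,\rho_1)\|+c_1\eta. \tag{12}$$

Each $a\in A$ is silent with conditional probability exactly $1/2$, so $\|\rho_0\|+\|\rho_1\|+\|\rho_s\|=1$. Combining this with (5), (11) and (12), we obtain
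$$1\le\Big(1+\frac{3\omega}2\Big)\big(\|\rho_0\|+\|\rho_1\|\big)+3\kappa\sum_h(-1)^h\big(\rho_h[\Phi]-\|\rho_h\|P_h[\Phi]\big)+(12+c_1)\eta .$$
By (8), (10) and $\omega\le t\le1$, it follows that
$$\mathbb E_p[\Theta]\ge\Lambda\,\mathbb E_p[I(\text{bad})\Phi]-(17+c_1+6\kappa)\eta .$$

Finally, $\mathbb E_p[I(\text{bad})\Phi]\ge\beta/\kappa$. If $U$ has no leaves, this holds because $\Phi\ge2^{-k}$. If $U$ consists of leaves, it holds because badness does not involve $Y_U$ and, by (6), each $Y_{u_i}$ equals $e_i$ with probability at least $P_{0,i}(e_i)$ given all other variables. So the choice $\Lambda:=2^{n+5}n^2\kappa(17+c_1+6\kappa)$ makes $\mathbb E_p[\Theta]\ge0$. □

### 3.5 ARBITRARY GRAPHS

The three constructions combine into one unconditional reduction.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $G$ have in-degree at most $\Delta$ and $\mathrm{ew}(G)\ge9(\Delta+1)k$. Then any overlap instance with $k$ coordinates of at most $d$ values reduces to deciding whether $\mu\ge0$ in a credal network on $G$ with at most $c_0d$ states per variable. The reduction takes time polynomial in $n$, $(c_0d)^{\Delta+1}$ and the size of the instance.*

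*Proof.* Apply Lemma 3. Use Lemma 6 for a boundary. For a fan or a ladder, use Lemma 8 or Lemma 9, followed by Lemma 5. Each node has at most $(c_0d)^\Delta$ local credal sets, each with $O(d)$ generators. All numbers, including $\kappa$, $\Lambda$ and the products $P_h[\Phi]$, are computable in polynomial time. □

ETH states that there is a $\delta>0$ such that 3-SAT with $\ell$ variables cannot be solved in time $O(2^{\delta\ell})$. By the sparsification lemma, the same then holds, for some $\delta>0$, with $\ell$ the number of clauses (Impagliazzo et al., 2001). The textbook reductions through subset sum produce $O(\ell)$ numbers of $O(\ell)$ bits (Cormen et al., 2009, Sec. 34.5). So ETH gives a $\delta_0>0$ such that the partition problem with $\ell$ numbers of $O(\ell)$ bits cannot be solved in time $O(2^{\delta_0\ell})$.

For a fixed graph $G$, let $\tau(G)$ be the infimum of all $\tau\ge1$ such that inference in credal networks on $G$ can be performed in time $O(L^\tau)$.

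**Theorem 3.** *Assume ETH. There are constants $c,c'>0$ such that every acyclic directed graph $G$ of in-degree at most $\Delta$ satisfies*
$$c\,\frac{\mathrm{ew}(G)}{(\Delta+1)^2}\le\tau(G)\le c'\,(\mathrm{ew}(G)+1).$$

*Proof.* The upper bound follows from Theorem 1, since $d\le L$.

For the lower bound, let $k:=\lfloor \mathrm{ew}(G)/(9(\Delta+1))\rfloor$. If $k=0$, the bound follows from $\tau(G)\ge1$. Otherwise $k\ge \mathrm{ew}(G)/(18(\Delta+1))$. Suppose that inference on $G$ takes time $O(L^\tau)$ with $\tau\geq 1$. By Lemma 4 and Theorem 2, the partition problem can then be solved in time $2^{c_2\tau(\Delta+1)\ell/k}\,\mathrm{poly}(\ell)$, where $c_2$ is an absolute constant. Hence $c_2\tau(\Delta+1)/k\ge\delta_0$, which gives the claim. □

**Corollary 1.** *Assume ETH, and let $\mathcal G$ be any class of acyclic directed graphs of bounded in-degree. Inference under epistemic irrelevance on $\mathcal G$ takes polynomial time if and only if $\mathcal G$ has bounded epistemic width.*

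Sufficiency is Theorem 1. For necessity, a polynomial-time algorithm for $\mathcal G$ bounds $\tau(G)$ uniformly over the class, and Theorem 3 applies. The class need not be decidable or closed under any graph operation. The assumption on the in-degree cannot simply be dropped. For a graph made of many roots and one common child, the width is large, but the program (1) already has size polynomial in the table of the child.

The lower bound does not rely on large state spaces.

**Corollary 2.** *Let $G_1,G_2,\dots$ be graphs of bounded in-degree such that $\mathrm{ew}(G_j)\ge j$ and $G_j$ can be constructed in time polynomial in $j$. Inference on these graphs is NP-hard under Turing reductions, even with at most $2c_0$ states per variable. Under ETH it cannot be performed in time $2^{o(j)}\mathrm{poly}(L)$.*

This follows from Lemma 4 and Theorem 2 with $k=\ell+1$, $d=2$ and $j=9(\Delta+1)k$. It gives the NP-hardness entries of Table 1.

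## 4 CONCLUSION

We have shown that epistemic width plays the role for epistemic credal networks that treewidth plays for Bayesian networks. Bounded width gives exact polynomial-time inference, which takes the known algorithm for trees to many multiply connected models. In a graph of bounded in-degree, large width forces a large boundary, fan or ladder, and each of these can encode the overlap of two product distributions. Under ETH, this determines the exponent of inference on every such graph up to a constant factor, and it identifies all tractable classes of such graphs.

The classification concerns exact inference in the worst case over queries and evidence. A graph of large width may still admit easy queries. Our reductions also have exponentially small gaps, so they do not rule out approximation. We have not determined the tractable classes of unbounded in-degree.
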